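\documentclass[aps,11pt]{revtex4}
\usepackage{amsmath,amssymb,dsfont}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1~}}{\hfill$\blacksquare$\par\medskip}
\newenvironment{remark}{\noindent\textbf{Remark~}}{\par\medskip}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ve}{\varepsilon}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{On the limits of meta-converses for the quantum erasure channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The meta-converse of Wang, Fang and Tomamichel yields the second-order and moderate deviation asymptotics of classical communication over the quantum erasure channel. We determine how far it remains tight when the error is exponentially small, for every input dimension $d\ge2$ and erasure probability $0<p<1$.
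First, on an explicit interval of rates just below the critical rate, we find the optimal average error probability of unassisted codes up to a constant factor. For $M$ messages and $n$ channel uses it is $\Theta(M(p+(1-p)/d)^n)$, even when the codewords are entangled.
Second, at every positive rate below the critical rate, the meta-converse underestimates the error by an exponential factor, whichever constant-bounded subchannel is used.
Third, the Matthews-Wehner converse has the same defect below the entanglement-assisted critical rate, even for codes with an arbitrary finite-dimensional shared state and a classical catalyst.
Between zero and capacity, each converse therefore has the correct exponent exactly at and above its critical rate.
\end{abstract}

\maketitle

\section{Introduction}

A meta-converse bounds the performance of all codes for a channel by that of a single binary hypothesis test~\cite{PPV}. Matthews and Wehner~\cite{MW} gave such a bound for entanglement-assisted communication over quantum channels. Wang, Fang and Tomamichel~\cite{WFT} showed that no-signalling codes attain it when they are activated, that is, when they may borrow a noiseless classical channel. They also introduced a meta-converse for unassisted codes, which tests the channel against constant-bounded subchannels. For the quantum erasure channel they proved that classical codes match this bound to second order and for moderate deviations. The next regime is that of a fixed rate below capacity, where the error decays exponentially.

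In this regime, Wilde~\cite{Wilde} showed that the sphere-packing converse holds for entangled codewords and agrees with random coding~\cite{Elias,Gallager} above a critical rate. Below that rate his upper and lower bounds differ. For the transmission of quantum information, Mao and Fang~\cite{MF} likewise determined the exponent at and above a critical rate, in prime dimensions. More is known for classical channels. Shannon, Gallager and Berlekamp~\cite{SGB} improved on sphere packing at low rates. Barg and McGregor~\cite{BM}, building on work of Litsyn and Burnashev, proved that the random coding exponent is exact on an interval below the critical rate for a range of binary symmetric channels, with an analogous result for the Gaussian channel. Those arguments compare codewords letter by letter and do not apply to entangled states.

In Section~\ref{sec:exact} we determine the optimal error probability of the quantum erasure channel, up to a constant factor, on an interval below the critical rate. Random classical codes attain this order, so entangled codewords do not improve the exponent there. The interval is short, but it is explicit and nonempty for all $d\ge2$ and $0<p<1$. To our knowledge, no exact error exponent at positive rates below the critical rate was previously known for a channel that is not entanglement-breaking.

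In Section~\ref{sec:gap} we deduce that the meta-converse of~\cite{WFT} is exponentially loose at every positive rate below the critical rate. No better choice of subchannel or input state can repair this.

In Section~\ref{sec:ea} we prove the corresponding statement for the Matthews-Wehner converse. Hence the no-signalling correlations in~\cite[Theorem~2]{WFT} cannot be replaced by entanglement, even if one asks only for the right error exponent. The tool is a Hamming bound that tolerates decoding errors and does not depend on the dimension or the spectrum of the shared state. We do not determine the entanglement-assisted exponent below the critical rate.

\section{Codes and meta-converses for the erasure channel}\label{sec:codes}

Fix $d\ge2$ and $p\in(0,1)$. The channel $\cE_p^{\ox n}$ hands Bob a random subset $S\subseteq[n]$ of Alice's $n$ qudits, together with the label $S$. Each qudit is kept independently with probability $1-p$. We write $X^S$ for the partial trace of $X$ over the qudits outside $S$, and $\|\cdot\|_r$ for the Schatten norms. Logarithms are natural, $h$ and $D(\cdot\|\cdot)$ are the binary entropy and relative entropy, and $\beta_{n,s}(k):=\binom nk s^k(1-s)^{n-k}$. At rate $R>0$ we put $M:=\lfloor e^{nR}\rfloor$. We consider two classes of codes, each with an associated number $q$.
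\begin{itemize}
\item An unassisted code ($q=d$) consists of arbitrary states $\rho_1,\dots,\rho_M$ on $n$ qudits.
\item An entanglement-assisted code ($q=d^2$) uses any finite-dimensional shared state. It may also use a noiseless classical channel with any number $\nu\ge1$ of symbols, and must then carry $M\nu$ messages. Let $B$ consist of Bob's share and the classical symbol. Message $i$ produces a state $\rho_i$ on the $n$ qudits and $B$. Its marginal on $B$ is at most $\omega$, where $\omega$ is the state of Bob's share tensored with $\1_\nu$. Thus $\tr\omega=\nu$. The marginals $\rho_i^S$ include $B$.
\end{itemize}
Let $e(S)$ be the least average error in discriminating the states $\rho_i^S$, and let $\{\Lambda_i^S\}_i$ be an optimal POVM. Let $e_k$ be the average of $e(S)$ over $|S|=k$. Then $e(S)$ is non-increasing in $S$, and $e_k$ is non-increasing in $k$. The average error probability of the code is
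\begin{align}\label{eq:tilt}
\sum_k\beta_{n,1-p}(k)\,e_k=Ma^n\sum_k\beta_{n,s}(k)\,f_k,
\end{align}
where
\begin{align}
a:=p+\frac{1-p}{q},\qquad s:=\frac{1-p}{qa},\qquad f_k:=\frac{q^ke_k}{M}.
\end{align}
Its infimum over each class is denoted by $P(n,R)$ and $P_{\rm E}(n,R)$, respectively. The error exponents are $E(R):=\limsup_n-\frac1n\log P(n,R)$ and, in the same way, $E_{\rm E}(R)$.

We recall the standard bounds. We have $\rho_i^S\le\1$ in the first class and $\rho_i^S\le d^{|S|}\1\ox\omega$ in the second. Thus $e(S)\ge1-q^{|S|}/M$, and the error is at least
\begin{align}
\ve_q:=\EE\big(1-q^{|S|}/M\big)_+ .
\end{align}
For $r:=R/\log q<1-p$ the exponent of $\ve_q$ is the sphere-packing exponent $D(r\|1-p)$. A random $q$-ary code, sent by superdense coding if $q=d^2$, has error at most
\begin{align}\label{eq:random}
\EE\min\{1,Mq^{-|S|}\}\le Ma^n .
\end{align}
Since
\begin{align}\label{eq:identity}
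D(y\|1-p)+y\log q=D(y\|s)-\log a,
\end{align}
the left side of~\eqref{eq:random} also has exponent $D(r\|1-p)$ when $s\le r<1-p$. The rate $s\log q$ is the \emph{critical rate}.

A completely positive map $\cM$ is \emph{constant-bounded} if there is a state $\sigma$ with $\cM(\rho)\le\sigma$ for all states $\rho$. The meta-converse~\cite[Theorem~5]{WFT} says that an unassisted code with error $\ve$ satisfies
\begin{align}\label{eq:meta}
\log M\le\max_\phi\min_{\cM}D_H^\ve\big(\cE_p^{\ox n}(\phi)\,\big\|\,\cM(\phi)\big).
\end{align}
Here $\phi$ is a pure state of the input and a reference system, $\cM$ is constant-bounded, and $D_H^\ve(\rho\|\sigma):=-\log\min\{\tr Q\sigma: 0\le Q\le\1,\ \tr Q\rho\ge1-\ve\}$. The Matthews-Wehner converse is~\eqref{eq:meta} with $\cM$ restricted to constant channels. The following computation, whose classical form is familiar~\cite{PPV}, shows that both reduce to sphere packing.

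\begin{proposition}\label{prop:value}
For $M\ge2$, the least $\ve$ allowed by~\eqref{eq:meta} is $\ve_d$. The least $\ve$ allowed by the Matthews-Wehner converse is $\ve_{d^2}$.
\end{proposition}
\begin{proof}
Let $\phi$ be maximally entangled and $t_S:=\min\{1,q^{|S|}/M\}$. Consider the test $Q=\bigoplus_St_SQ_S$. The projector $Q_S$ checks that the qudits in $S$ agree with their reference systems in the computational basis if $q=d$, and that they are in the same maximally entangled state as in $\phi$ if $q=d^2$. The test accepts $\cE_p^{\ox n}(\phi)$ with probability $\EE t_S=1-\ve_q$. If $\cM$ is bounded by $\sigma$ in the first case, or has constant output $\sigma$ in the second, the test accepts $\cM(\phi)$ with probability at most $\tr\sigma\bigoplus_St_Sq^{-|S|}\1\le1/M$. So $\ve_q$ is allowed.

Conversely, let $c_S:=\Pr(S)q^{|S|}$ if $q^{|S|}<M$ and $c_S:=0$ otherwise, and put $Z:=\sum_Sc_S$. Take $\cM(\rho)=Z^{-1}\bigoplus_Sc_Sd^{-|S|}\rho^S$ if $q=d$, and replace $\rho^S$ by $(\tr\rho)\1_S$ if $q=d^2$. These maps are constant-bounded and constant, respectively. The part of $\cE_p^{\ox n}$ with $q^{|S|}<M$ is at most $Z\cM$ in the completely positive order. For any $\phi$, a test that accepts $\cM(\phi)$ with probability at most $1/M$ therefore accepts $\cE_p^{\ox n}(\phi)$ with probability at most $Z/M+\Pr(q^{|S|}\ge M)=1-\ve_q$.
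\end{proof}

\section{Exact order of the error probability below the critical rate}\label{sec:exact}

In this section and the next, codes are unassisted and $q=d$. Let $\cD_\lambda(X):=\lambda X+(1-\lambda)(\tr X)\1/d$ be the depolarizing channel, and let $H_\lambda$ be the entropy of its output on a pure state. Put $\gamma:=1/2$ if $d=2$ and $\gamma:=1/\log(16d)$ if $d\ge3$. We call $\lambda\in(0,1)$ \emph{admissible} for $s$ if
\begin{align}\label{eq:admissible}
1-\lambda^2<2\gamma H_\lambda\,(2\lambda^2-1-s),
\end{align}
and we define $R_\lambda:=s(\log d-H_\lambda)/\lambda^2$. As $\lambda\to1$ we have $H_\lambda/(1-\lambda)\to\infty$. Hence every $\lambda$ close enough to $1$ is admissible and has $R_\lambda<s\log d$.

\begin{theorem}\label{th:exact}
Let $\lambda$ be admissible for $s$ and let $R_\lambda<R<s\log d$. There is a constant $c=c(d,p,R)>0$ such that, for all large $n$,
\begin{align}
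c\,M\Big(p+\frac{1-p}d\Big)^n\le P(n,R)\le M\Big(p+\frac{1-p}d\Big)^n .
\end{align}
In particular, $E(R)=-\log(p+(1-p)/d)-R$.
\end{theorem}

For example, if $d=2$ and $p=1/2$, then $\lambda=0.992$ is admissible, and the theorem covers the rates between $0.326$ and $1/3$ bits per channel use.

The upper bound is~\eqref{eq:random}. For the lower bound we pass the codewords through an auxiliary channel, which keeps slightly more than $sn$ qudits and depolarizes them weakly. Its capacity is below $R$, so its outputs must overlap. Their overlap is an average of overlaps between the marginals of the codewords. The main difficulty is that a large overlap need not mean a large error, since it may come from rare events in which very many codewords collide. We sort these collisions by the number of further qudits needed to resolve them. Hypercontractivity then shows that their contributions decay geometrically in that number.

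We need three lemmas. For a block matrix $X$ indexed by pairs of messages, $\off X$ denotes $X$ with its diagonal blocks set to zero.

\begin{lemma}\label{lem:gram}
Let $A=(A_1\ A_2\ \cdots)$ be a row of operators with $A_iA_i^\dagger\le\theta\1$. Let $\{\Lambda_i\}$ be a POVM, and let $O$ be a unitary commuting with every $\Lambda_i$. Let $\Delta$ be the row with entries $(\1-\Lambda_i)A_i$, and put $\delta:=\sum_i\tr(\1-\Lambda_i)A_iA_i^\dagger$. Then
\begin{align}
\|\Delta\|_2^2\le\delta,\qquad \|A-\Delta\|_\infty^2\le\theta,\qquad
\big\|\off(A^\dagger OA-\Delta^\dagger O\Delta)\big\|_2\le2\sqrt{\theta\delta}.
\end{align}
\end{lemma}
\begin{proof}
The first bound follows from $(\1-\Lambda_i)^2\le\1-\Lambda_i$. For $F:=A-\Delta$ we have $FF^\dagger\le\theta\sum_i\Lambda_i^2\le\theta\1$. Now $A^\dagger OA-\Delta^\dagger O\Delta=F^\dagger OA+\Delta^\dagger OF$, and $\|\Delta^\dagger OF\|_2^2\le\theta\delta$. The $(i,i')$ block of $F^\dagger OA$ is $A_i^\dagger O\Lambda_iA_{i'}$. Hence $\|\off(F^\dagger OA)\|_2^2\le\theta\sum_{i\ne i'}\tr\Lambda_iA_{i'}A_{i'}^\dagger=\theta\delta$.
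\end{proof}

The next lemma is an operator form of small-set expansion~\cite{KKL}. It is proved in Appendix~\ref{app:sse}.

\begin{lemma}\label{lem:sse}
Let $0\le g\le\1$ act on $j\ge1$ qudits, and let $S$ be a uniformly random set of $k$ of them. Then
\begin{align}
d^k\,\EE\|g^S\|_2^2\le d^j(\tr g)\,\big(d^{-j}\tr g\big)^{\gamma(j-k)/j}.
\end{align}
\end{lemma}

The last lemma compares two binomial distributions with the same mean. It is proved in Appendix~\ref{app:binomial}.

\begin{lemma}\label{lem:binomial}
Let $\tau>s$ satisfy $u:=2s-\tau-s\tau>0$, and put $l:=\lfloor\tau n\rfloor$. Define $b(y):=(y-s)/s$ for $y\le s$ and $b(y):=(y-s)/(2u)$ for $y\ge s$. There is a constant $C=C(s,\tau)$ such that, for all large $n$ and all $0\le k\le j\le l$,
\begin{align}
\beta_{l,sn/l}(k)\le C\,\beta_{n,s}(j)\,e^{(j-k)b(j/n)} .
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
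By~\eqref{eq:tilt}, it suffices to show that, for large $n$, every code satisfies
\begin{align}\label{eq:goal}
\sum_k\beta_{n,s}(k)f_k\ge c .
\end{align}

\emph{Choice of parameters.} Let $G(y):=\gamma(\log d-R/y)_+$, with $G(0):=0$, and let $\tau:=s/\lambda^2$. Condition~\eqref{eq:admissible} says that $u>0$ and $b(\tau)<\gamma H_\lambda$. In particular $\tau<1$. It remains true when $\lambda$ is increased within $(0,1)$, because $H_\lambda/(1-\lambda)$ is non-decreasing by concavity and $(2\lambda^2-1-s)/(1+\lambda)$ is increasing. Increase $\lambda$ until $R_\lambda$ first equals $R$. This happens before $\lambda=1$, where $R_\lambda=s\log d$. At that point $G(\tau)=\gamma H_\lambda>b(\tau)$. Stopping just short of it, we may assume that
\begin{align}\label{eq:choice}
R>\tau(\log d-H_\lambda)\qquad\text{and}\qquad G(\tau)>b(\tau).
\end{align}
We have $G\ge0>b$ on $[0,s)$ and $G(s)>0=b(s)$, and $G-b$ is concave on $[s,\tau]$. By continuity there is $c_0>0$ such that
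\begin{align}\label{eq:margin}
G-b\ge c_0\quad\text{on }[0,\tau].
\end{align}
Put $l:=\lfloor\tau n\rfloor$, $\eta:=sn/l$ and $w_k:=\beta_{l,\eta}(k)$. If $e_l>1/16$, then $f_k>1/16$ for $\log_dM\le k\le l$. This range has $\beta_{n,s}$-probability tending to one, so~\eqref{eq:goal} holds. From now on $e_l\le1/16$.

\emph{Truncation.} Let $\Sigma:=\sum_i\rho_i$. Apply Lemma~\ref{lem:gram} with $A_i=(\rho_i^S)^{1/2}$, $\theta=1$ and the POVM $\Lambda^S$. It gives $\Sigma^S=AA^\dagger\le2\1+2\Delta\Delta^\dagger$, and hence
\begin{align}\label{eq:excess}
\tr(\Sigma^S-2\1)_+\le2Me(S)\qquad\text{for every }S.
\end{align}
Order the qudits uniformly at random, let $S_k$ be the set of the first $k$, and put $T:=S_l$. Let $\Pi$ be the spectral projector of $\Sigma^T$ for $[0,4]$, and define $\xi_i:=\Pi\rho_i^T\Pi$. Since $x\le2(x-2)$ for $x>4$, Eq.~\eqref{eq:excess} gives
\begin{align}\label{eq:loss}
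\tr(\1-\Pi)\Sigma^T\le4Me(T).
\end{align}
We will bound the overlaps $\Omega_k:=\sum_{i\ne i'}\tr\xi_i^{S_k}\xi_{i'}^{S_k}$ from both sides.

\emph{Lower bound on the overlaps.} Let $W_i:=\cD_{\sqrt\eta}^{\ox l}(\xi_i)$. Then $\tr W_iW_{i'}=\tr\xi_i\cD_\eta^{\ox l}(\xi_{i'})$. Expanding the tensor power gives
\begin{align}\label{eq:depol}
\sum_kw_kd^k\,\EE[\Omega_k\,|\,T]=d^l\sum_{i\ne i'}\tr W_iW_{i'} .
\end{align}
Split off the part $W_i'\le W_i$ with eigenvalues at most $\zeta:=Md^{-l}/8$. King~\cite{King03} proved that, for $\alpha\ge1$, the maximal output $\alpha$-norm is multiplicative for tensor products of depolarizing channels. Thus $\tr W_i^\alpha\le e^{-(\alpha-1)lH^{(\alpha)}}$, where $H^{(\alpha)}$ is the R\'enyi entropy of the output of $\cD_{\sqrt\eta}$ on a pure state. For $\alpha>1$ we obtain
\begin{align}
\tr(W_i-W_i')\le\zeta^{1-\alpha}\tr W_i^\alpha\le e^{-(\alpha-1)(\log\zeta+lH^{(\alpha)})}.
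\end{align}
As $\sqrt\eta\to\lambda$, the first condition in~\eqref{eq:choice} makes this $o(1)$ for a fixed $\alpha$ close to $1$, uniformly in the code and in $T$. By the Cauchy-Schwarz inequality and~\eqref{eq:loss},
\begin{align}
d^l\sum_{i\ne i'}\tr W_iW_{i'}&\ge d^l\,\Big\|\sum_iW_i'\Big\|_2^2-d^l\sum_i\|W_i'\|_2^2\\
&\ge M^2\big(1-4e(T)-o(1)\big)_+^2-M^2/8 .
\end{align}
We average over $T$, using Jensen's inequality and $e_l\le1/16$. For large $n$ this yields
\begin{align}\label{eq:lower}
\sum_kw_k\,\frac{d^k\,\EE\Omega_k}{M^2}\ge\frac14 .
\end{align}

\emph{Upper bound on the overlaps.} We remove one qudit at a time and cut off the large eigenvalues that appear. Let $x_l:=\Pi\Sigma^T=\sum_i\xi_i$. For $j=l-1,\dots,0$ define operators on $S_j$ by
\begin{align}
y_j:=x_{j+1}^{S_j},\qquad g_j:=(y_j-4\1)_+,\qquad x_j:=y_j-g_j .
\end{align}
By induction, $0\le x_j\le4\1$ and $x_j\le y_j\le\Sigma^{S_j}$. Also $y_j\le4d\1$. With~\eqref{eq:excess} we get
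\begin{align}\label{eq:gj}
0\le g_j\le4d\1,\qquad\tr g_j\le2Me(S_j).
\end{align}
Fix $k\le l$ and write $S=S_k$. The recursion gives
\begin{align}
\sum_i\xi_i^S=x_k+\Gamma\le4\1+\Gamma,\qquad\Gamma:=\sum_{j=k}^{l-1}g_j^S .
\end{align}
Apply Lemma~\ref{lem:gram} with $A_i=(\xi_i^S)^{1/2}$, $\theta=1$, $O=\1$ and the POVM $\Lambda^S$. The triangle inequality and~\eqref{eq:loss} show that
\begin{align}
\delta=\sum_i\big\|(\1-\Lambda_i^S)^{1/2}\,\Pi\,(\rho_i^T)^{1/2}\big\|_2^2\le\big(\sqrt{Me(S)}+\sqrt{4Me(T)}\big)^2\le9Me(S).
\end{align}
Moreover $\Delta\Delta^\dagger\le2AA^\dagger+2\1\le10\1+2\Gamma$. So $Y:=\|\Delta\Delta^\dagger\|_2$ satisfies $Y^2\le10\delta+2Y\|\Gamma\|_2$, which implies $Y^2\le20\delta+4\|\Gamma\|_2^2$. Therefore
\begin{align}
\Omega_k=\|\off(A^\dagger A)\|_2^2&\le(2\sqrt\delta+Y)^2\le48\delta+8\|\Gamma\|_2^2\\
&\le432Me(S)+16\sum_{j=k}^{l-1}(j-k+1)^2\|g_j^S\|_2^2 .\label{eq:omega}
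\end{align}
The last line uses the Cauchy-Schwarz inequality and $\sum_{t\ge1}t^{-2}\le2$.

The operator $g_j$ depends only on $S_j,\dots,S_l$. Given these sets, $S$ is a uniformly random $k$-subset of $S_j$. We apply Lemma~\ref{lem:sse} to $g_j/(4d)$, whose trace is at most $\min\{M,d^j\}$ by~\eqref{eq:gj}, and find
\begin{align}
\frac{d^k\,\EE\|g_j^S\|_2^2}{M^2}\le8d\,f_j\,e^{-(j-k)G(j/n)} .
\end{align}
For $j=k=0$ this follows directly from~\eqref{eq:gj}. Since $432+128d\le344d$, Eq.~\eqref{eq:omega} gives
\begin{align}\label{eq:upper}
\frac{d^k\,\EE\Omega_k}{M^2}\le344d\sum_{j=k}^l(j-k+1)^2e^{-(j-k)G(j/n)}f_j .
\end{align}

\emph{Conclusion.} Insert~\eqref{eq:upper} into~\eqref{eq:lower}, and then use Lemma~\ref{lem:binomial} and~\eqref{eq:margin}. We obtain
\begin{align}
\frac14\le344\,d\,C\Big(\sum_{t\ge0}(t+1)^2e^{-c_0t}\Big)\sum_j\beta_{n,s}(j)f_j .
\end{align}
The series converges, which proves~\eqref{eq:goal}.
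\end{proof}

\begin{remark}
The formula for $E(R)$ cannot hold down to rate zero, because expurgated classical codes have a larger exponent at low rates~\cite{Gallager,Wilde}. We do not claim that our interval is the largest possible. Its length decreases rapidly as $p\to0$.
\end{remark}

\section{Range of tightness of the unassisted meta-converse}\label{sec:gap}

The numbers $f_k$ depend on the code but not on $p$. We can therefore apply~\eqref{eq:goal} for a noisier channel, whose critical rate lies just above the rate of the code.

\begin{theorem}\label{th:gap}
Let $r=R/\log d\in(0,1-p)$. Then $E(R)\le D(r\|1-p)$, with equality if and only if $r\ge(1-p)/(1-p+dp)$. At every smaller positive rate, $P(n,R)$ exceeds the bound given by~\eqref{eq:meta} by a factor $e^{\Omega(n)}$.
\end{theorem}
\begin{proof}
The threshold is $s$. By Section~\ref{sec:codes}, only the strict inequality for $r<s$ remains to be shown. Choose $\lambda$ that is admissible for $r$ and has $(\log d-H_\lambda)/\lambda^2<\log d$. For $s'\in(r,s)$ close enough to $r$, this $\lambda$ is admissible for $s'$, and
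\begin{align}
s'(\log d-H_\lambda)/\lambda^2<R<s'\log d .
\end{align}
So~\eqref{eq:goal} holds with $s'$ in place of $s$. For $k\le rn$ we have $f_k\le d^k/M\le2$, and these terms contribute $o(1)$ because $r<s'$. Hence $\sum_{k>rn}\beta_{n,s'}(k)f_k\ge c/2$ for large $n$.

The ratio $\beta_{n,s}(k)/\beta_{n,s'}(k)$ increases with $k$. For $k>rn$ it is at least $e^{n[D(r\|s')-D(r\|s)]}$. Equations~\eqref{eq:tilt} and~\eqref{eq:identity} now give
\begin{align}
E(R)\le D(r\|1-p)-D(r\|s')<D(r\|1-p).
\end{align}
The last claim follows from Proposition~\ref{prop:value}.
\end{proof}

\section{Matthews-Wehner converse and activated, entanglement-assisted codes}\label{sec:ea}

We now allow entanglement and activation, so $q=d^2$.

\begin{theorem}\label{th:ea}
Let $r=R/\log d^2\in(0,1-p)$. Then $E_{\rm E}(R)\le D(r\|1-p)$, with equality if and only if $r\ge(1-p)/(1-p+d^2p)$. At every smaller positive rate, $P_{\rm E}(n,R)$ exceeds the Matthews-Wehner bound by a factor $e^{\Omega(n)}$.
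\end{theorem}

The proof starts from Hamming's argument: a code that corrects $2m$ erasures also corrects $m$ errors, so it cannot be too large. We need a version that is linear in the error probability and independent of the size of $B$. To obtain it, we count dimensions separately on each dyadic scale of eigenvalues.

\begin{lemma}\label{lem:hamming}
Let $2m\le l\le n$, $N:=\binom lm$ and $L:=\log_2N+3$. Every entanglement-assisted code satisfies
\begin{align}
e_{l-2m}\ge\frac1N\Big(\frac1{16L}-\frac{4d^{2l}}{MN}\Big).
\end{align}
\end{lemma}
\begin{proof}
The variables $\theta$ and $\varphi$ range over the integer powers of $2$. For $Z\ge0$, let $Z[\theta]$ be the part of $Z$ with eigenvalues in $(\theta/2,\theta]$. We write $\{Y>t\}$ for a spectral projector. We first observe that
\begin{align}\label{eq:half}
Z[\theta]\le Y\quad\Longrightarrow\quad\tr Z[\theta]\{Y>\theta/4\}\ge\tfrac12\tr Z[\theta].
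\end{align}
Indeed, $Q:=\1-\{Y>\theta/4\}$ has $\|QZ[\theta]Q\|_\infty\le\theta/4$. The operator $Z[\theta]^{1/2}QZ[\theta]^{1/2}$ has the same norm and lives on the support of $Z[\theta]$, so it is at most $Z[\theta]/2$.

Fix a set $T$ of $l$ qudits. For an $m$-subset $U\subseteq T$, let $X_U$ apply the cyclic shift to each qudit in $U$. Define
\begin{align}
Y_{i,\theta}:=\sum_UX_U\,\rho_i^T[\theta]\,X_U^\dagger,\qquad\sigma:=d^l\,\1_T\ox\omega .
\end{align}
Extending the sum to all $d^{2l}$ Weyl operators shows that $Y_{i,\theta}\le\sigma$. Also $\|Y_{i,\theta}\|_\infty\le N\theta$ and $\tr\sigma=\nu d^{2l}$. We introduce
\begin{align}
W(\theta,\varphi)&:=\sum_i\tr Y_{i,\theta}[\varphi],\\
\kappa(\varphi)&:=\tr\{\sigma>\varphi/4\},\\
\delta(\theta)&:=\sum_{U,U'}\sum_i\tr\big(\1-\Lambda_i^{T\setminus(U\cup U')}\big)\rho_i^T[\theta].
\end{align}
Let $\bar e(T)$ be the average of $e(T\setminus(U\cup U'))$ over $U$ and $U'$. Then
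\begin{align}\label{eq:sums}
\sum_\varphi\varphi\,\kappa(\varphi)\le8\nu d^{2l},\qquad\sum_\theta\delta(\theta)=N^2M\nu\,\bar e(T).
\end{align}
The first bound holds because the powers of $2$ below $4x$ sum to at most $8x$, for each eigenvalue $x$ of $\sigma$. Applying~\eqref{eq:half} to each summand of $Y_{i,\theta}$ shows that at least half of the trace of $Y_{i,\theta}$ lies in eigenvalues above $\theta/4$. Hence
\begin{align}\label{eq:mass}
\sum_{\theta/2\le\varphi<2N\theta}W(\theta,\varphi)\ge\tfrac12NM\nu .
\end{align}
Each $\theta$ and each $\varphi$ occurs in at most $L$ of these pairs.

Fix such a pair, and abbreviate $W=W(\theta,\varphi)$, $\kappa=\kappa(\varphi)$ and $\delta=\delta(\theta)$. Let $A$ be the row with entries $A_i:=\rho_i^T[\theta]^{1/2}$. Let $C_i$ be the row $(X_UA_i)_U$, so that $C_iC_i^\dagger=Y_{i,\theta}$. Let $K_i$ be the spectral projector of $C_i^\dagger C_i$ for $(\varphi/2,\varphi]$, and let $C$ be the row $(C_iK_i)_i$. Then $CC^\dagger=\sum_iY_{i,\theta}[\varphi]$. Applying~\eqref{eq:half} to $Y_{i,\theta}[\varphi]\le\sigma$ gives $\tr CC^\dagger\{\sigma>\varphi/4\}\ge W/2$. So the $\kappa$ largest singular values of $C^\dagger C$ sum to at least $W/2$.

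The diagonal blocks of $C^\dagger C$ have norm at most $\varphi$. The remainder $\off(C^\dagger C)$ is the compression, by $\bigoplus_iK_i$, of the matrix whose $(U,U')$ block is $\off(A^\dagger X_U^\dagger X_{U'}A)$. We apply Lemma~\ref{lem:gram} to each block, with $O=X_U^\dagger X_{U'}$ and the POVM $\Lambda^{T\setminus(U\cup U')}$, and note that $\|\off(\Delta^\dagger O\Delta)\|_1\le2\|\Delta\|_2^2$. This expresses $\off(C^\dagger C)$ as a matrix of $2$-norm at most $2\sqrt{\theta\delta}$ plus a matrix of $1$-norm at most $2\delta$. The sum of the $\kappa$ largest singular values is subadditive, so
\begin{align}
\tfrac12W\le\kappa\varphi+2\sqrt{\kappa\theta\delta}+2\delta\le2\kappa\varphi+4\delta ,
\end{align}
where the second inequality uses $\theta\le2\varphi$.

We sum over the pairs in~\eqref{eq:mass} and use~\eqref{eq:sums}. After dividing by $\nu$, we have
\begin{align}
\tfrac12NM\le L\big(32d^{2l}+8N^2M\bar e(T)\big).
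\end{align}
Finally, let $T$ be uniformly random. The set $T\setminus(U\cup U')$ has at least $l-2m$ elements and is uniform given its size. Thus $\EE\bar e(T)\le e_{l-2m}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ea}]
The threshold is $s$, and again only the strict inequality for $r<s$ remains. For small $x>0$, define $\tau\in(r,1)$ by $R=\tau(\log q-h(x)+x)$. Take $l=\lfloor\tau n\rfloor$ and $m=\lfloor xl\rfloor$. Then $N=e^{n\tau h(x)+o(n)}$, $d^{2l}/(MN)=e^{-n\tau x+o(n)}$ and $L=O(n)$. Lemma~\ref{lem:hamming} gives $e_{l-2m}\ge e^{-n\tau h(x)-o(n)}$ for every code. Keeping only this term on the left of~\eqref{eq:tilt}, we find
\begin{align}\label{eq:eabound}
E_{\rm E}(R)\le D\big(\tau(1-2x)\,\big\|\,1-p\big)+\tau h(x).
\end{align}
As $x\to0$ we have $x=o(h(x))$, and so $\tau(1-2x)=r+rh(x)/\log q+o(h(x))$. By~\eqref{eq:identity}, the right side of~\eqref{eq:eabound} equals
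\begin{align}
D(r\|1-p)+\frac{r\,h(x)}{\log q}\,\log\frac{r(1-s)}{s(1-r)}+o(h(x)).
\end{align}
The last logarithm is negative because $r<s$. A sufficiently small $x$ gives the strict inequality, and Proposition~\ref{prop:value} gives the last claim.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:sse}}\label{app:sse}

Let $\nn{\cdot}_r$ denote the Schatten norms for the normalized trace, and put $\alpha:=d^{-j}\tr g\le1$. Expand $g$ in tensor products of an orthonormal operator basis that contains $\1$. Let $g_{(w)}$ collect the terms with exactly $w$ non-identity factors, and define
\begin{align}
F(z):=\sum_wz^w\nn{g_{(w)}}_2^2=\nn{\cD_{\sqrt z}^{\ox j}(g)}_2^2 .
\end{align}
Such a term survives the partial trace only if its $w$ positions lie in $S$. This has probability at most $(k/j)^w$. Thus $d^{k-2j}\EE\|g^S\|_2^2\le F(k/j)$, and it suffices to prove that
\begin{align}\label{eq:F}
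F(z)\le\alpha^{1+\gamma(1-z)}\qquad(0\le z\le1).
\end{align}

For $d=2$, hypercontractivity~\cite{MO,King14} states that $\nn{\cD_{\sqrt z}^{\ox j}(X)}_2\le\nn{X}_{1+z}$. As $0\le g\le\1$, this gives $F(z)\le\alpha^{2/(1+z)}\le\alpha^{1+(1-z)/2}$.

For general $d$ we adapt the usual inductive proof of Bonami's inequality~\cite{Bonami}. With $z_0:=1/(4\sqrt d)$, we claim that every operator $X$ on $j$ qudits satisfies
\begin{align}\label{eq:bonami}
\nn{\cD_{\sqrt{z_0}}^{\ox j}(X)}_4\le\nn{X}_2 .
\end{align}
This is trivial for $j=0$. For $j\ge1$ write $X=X_0+X_1$, where $X_0$ acts as the identity on the first qudit and $X_1$ has zero partial trace over it. Let $Y_0$ and $Y_1$ be their images when the other $j-1$ qudits are depolarized. The operator on the left of~\eqref{eq:bonami} is $Y_0+\sqrt{z_0}\,Y_1$.

By induction, $v_0:=\nn{Y_0}_4\le\nn{X_0}_2$. View $X_1$ and $Y_1$ as $d\times d$ block matrices. H\"older's inequality on the blocks, followed by the induction hypothesis, gives
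\begin{align}
\nn{Y_1}_4^4\le\frac1d\Big(\sum_{x,y}\nn{(Y_1)_{xy}}_4^2\Big)^2\le\frac1d\Big(\sum_{x,y}\nn{(X_1)_{xy}}_2^2\Big)^2=d\,\nn{X_1}_2^4 .
\end{align}
So $v_1:=\sqrt{z_0}\,\nn{Y_1}_4$ satisfies $4v_1^2\le\nn{X_1}_2^2$. In the expansion of the fourth power of the norm, the terms with exactly one factor $Y_1$ or $Y_1^\dagger$ vanish. H\"older's inequality bounds the others, so that
\begin{align}
\nn{Y_0+\sqrt{z_0}\,Y_1}_4^4\le v_0^4+6v_0^2v_1^2+4v_0v_1^3+v_1^4\le(v_0^2+4v_1^2)^2\le\nn{X}_2^4 .
\end{align}
This proves~\eqref{eq:bonami}.

By duality, $F(z_0)\le\nn{g}_{4/3}^2\le\alpha^{3/2}$. Since $F$ is non-decreasing and $\gamma\le1/2$, this settles~\eqref{eq:F} for $z\le z_0$. For $z=z_0^t$ with $t\in[0,1]$, H\"older's inequality gives $F(z)\le F(1)^{1-t}F(z_0)^t\le\alpha^{1+t/2}$. Finally, $t/2=\log(1/z)/\log(16d)\ge(1-z)/\log(16d)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:binomial}}\label{app:binomial}

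Write $w_k=\beta_{l,sn/l}(k)$, $\mu_k=\beta_{n,s}(k)$ and $k_*=\lfloor sn\rfloor$. Put $v:=\tau-s$ and $V:=s(1-\tau)=u+v$. The constant $C$ depends only on $s$ and $\tau$ and may change from line to line. By Stirling's formula, $w_{k_*}$ and $\mu_{k_*}$ are both of order $n^{-1/2}$.

For $1\le i\le k_*$ we have
\begin{align}\label{eq:left}
\frac{w_{i-1}}{w_i}=\frac{i}{sn}\cdot\frac{l-sn}{l-i+1}\le\frac{i}{sn}\cdot\frac{n-sn}{n-i+1}=\frac{\mu_{i-1}}{\mu_i}\le\frac{i}{sn}.
\end{align}
For $k_*\le i<l$ we have
\begin{align}
\frac{w_{i+1}}{w_i}\le1-\frac{i-sn}{l-sn},\qquad\frac{\mu_i}{\mu_{i+1}}\le1+\frac{i+1-sn}{Vn}.
\end{align}
We multiply these last bounds, using $1+x\le e^x$ and $l-sn\le vn$. For $sn<k\le l$ and $sn<j\le l$ this gives
\begin{align}\label{eq:right}
w_k\le Cw_{k_*}e^{-(k-sn)^2/(2vn)},\qquad\mu_{k_*}\le C\mu_j\,e^{(j-sn)^2/(2Vn)} .
\end{align}
There are three cases.
\begin{itemize}
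\item If $j\le sn$, then~\eqref{eq:left} gives $w_k\le C\mu_k\le C\mu_j\,(j/(sn))^{j-k}\le C\mu_je^{(j-k)b(j/n)}$.
\item If $k\le sn<j$, then $w_k\le w_{k_*}\le C\mu_{k_*}$. The claim follows from~\eqref{eq:right}, because $(j-sn)^2/V\le(j-k)(j-sn)/u$.
\item If $sn<k\le j$, then the Cauchy-Schwarz inequality and $V=u+v$ give
\begin{align}
\frac{(j-sn)^2}{V}-\frac{(k-sn)^2}{v}\le\frac{(j-k)^2}{u}\le\frac{(j-k)(j-sn)}{u},
\end{align}
and the claim follows from~\eqref{eq:right} once more. \hfill$\blacksquare$
\end{itemize}

\end{document}
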